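# Limit Values for Generic Control-Affine Switch Processes, without Nonexpansivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run control of piecewise deterministic Markov processes of switch type on a compact invariant set. We assume that there are at least two modes, and that the modes communicate at positive rates through jumps that leave the continuous component unchanged. For vector fields that are affine in a control ranging over a polytope, we exhibit an open and dense set of systems with the following property. For all continuous, state-dependent and controlled jump rates of this kind, and all continuous costs, the Abel and Cesàro values converge uniformly to a common continuous limit. This limit is the pathwise long-run value over relaxed, randomized policies, and it may depend on the initial state. No nonexpansivity, dissipativity or controllability is assumed. With a single mode, uniform convergence fails on an open set of systems. The result follows from a criterion of Hörmander type, stated in terms of abnormal extremals, which we also verify directly for a class of gene networks containing bistable models of phage λ.

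## 1. Introduction

A controlled switch process is a couple $(\Gamma_t,X_t)$. The mode $\Gamma$ takes finitely many values and jumps at random times, and between jumps $X$ follows a controlled vector field $f_\Gamma(X,u)$. Given a running cost $h$, one asks whether
$$
v^\delta=\inf\ \delta\,\mathbb E\int_0^\infty e^{-\delta t}h(\Gamma_t,X_t,u_t)\,dt,\qquad V_T=\inf\ \frac1T\,\mathbb E\int_0^T h(\Gamma_t,X_t,u_t)\,dt
$$
have a common limit as $\delta\to0$ and $T\to\infty$.

Two kinds of answers are available. The first relies on ergodicity or coercivity and gives a limit independent of the initial state. See Costa and Dufour [9] for piecewise deterministic processes, and [7, 12, 19] for weakly coupled Hamilton–Jacobi systems. The second relies on nonexpansivity and lets the limit depend on the initial state. It is due to Quincampoix and Renault [20] for deterministic systems, and was extended to diffusions in [6] and to switch processes by Goreac [16]. The abstract theorems of Renault [21] and of Venel and Ziliotto [24] reduce the problem to equicontinuity properties of value functions, which nonexpansivity provides.

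The explicit condition of [16] requires the flow of each mode to be nonexpansive and the jump rates to be independent of $X$. The motivating example there is a temperate virus. Such a virus regulates its own promoter, and its models are typically bistable [17]. One would therefore like a theorem that allows both feedback on the rates and expanding flows.

We show that random switching can take the place of nonexpansivity. Throughout, the state lives in a compact invariant set, the vector fields are $C^1$, and the modes communicate at positive rates through jumps that do not move $X$.

- Theorem 6 gives uniform convergence of $v^\delta$ and $V_T$ to the pathwise long-run value, under two conditions on the vector fields alone. The first excludes abnormal extremals that are characteristic for all modes at once. The second asks that trajectories can be caught up with from an open cone of nearby points, or else that the control acts only on the jumps and the cost.
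- Theorem 7 shows that both conditions hold for an open and dense set of smooth control-affine systems with controls in a polytope. This is true in every dimension and for every number of inputs, as soon as there are two modes.

Section 4.3 shows that one mode is not enough. Our theorems do not contain the one in [16], which needs neither communicating modes nor differentiable vector fields.

For uncontrolled processes, the regularizing effect of switching under bracket conditions was found by Bakhtin and Hurth [1] and by Benaïm, Le Borgne, Malrieu and Zitt [3]. Their mechanism is that the position is a submersive function of the jump times, and we borrow it when the flows are uncontrolled. It breaks down when the flows are controlled. A policy can react to the jump times and cancel their effect, so the law of $X_t$ need not have an absolutely continuous part.

We work instead with the upper and lower half-relaxed limits of the values, in the manner of Barles and Perthame [2]. At a point where their gap is maximal, we consider the cone of directions along which the upper limit is attained. This cone absorbs Pontryagin variations along optimal trajectories, and random switching forces it to become the whole space. On the other hand, it misses every direction from which an optimal trajectory can be caught. Hence there is no gap.

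The passage from compactness to the pathwise value uses invariant measures, following an idea of [24]. The genericity argument belongs to the line of Bonnard and Kupka [5] and of Chitour, Jean and Trélat [8], who proved that singular trajectories generically have corank one. We give an independent proof of the statements we need.

Section 2 constructs the processes and Section 3 states the results. Section 4 contains examples. The two main results are proved in Sections 5 and 6, and the Appendix contains a lemma on jets.

## 2. Preliminaries

### 2.1. Notations

The set of modes $\mathbb M$ is finite, with at least two elements. The control space $\mathbb U$ is a compact metric space. For a finite measure $a$ on $\mathbb U$ we write $\varphi(\cdot,a)=\int\varphi(\cdot,u)\,a(du)$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\|\cdot\|$ is the supremum norm.

A *relaxed control* is a measurable map $t\mapsto\alpha_t$ from $\mathbb R_+$ to the probability measures on $\mathbb U$. Relaxed controls form a compact metrizable space $\mathcal R$ for the weak convergence of $e^{-t}dt\,\alpha_t(du)$. A *trajectory of mode $\gamma$* is a solution of $\dot x=f_\gamma(x,\alpha_t)$ with $\alpha\in\mathcal R$.

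We also use *weighted controls*, for which the $\alpha_t$ are nonnegative measures of bounded mass. The corresponding solution is a trajectory run with the clock $\tau(t)=\int_0^t\alpha_s(\mathbb U)\,ds$.

### 2.2. Construction of the controlled processes

The following assumptions are in force throughout.

**(H1)** The maps $f_\gamma:\mathbb R^N\times\mathbb U\to\mathbb R^N$ and $\partial_xf_\gamma$ are continuous. The compact set $\mathbb K\subset\mathbb R^N$ is forward invariant under the trajectories of every mode. We put $\mathbb S=\mathbb M\times\mathbb K$.

**(H2)** Jumps are governed by a rate $\lambda(z,u)$ and a transition measure $Q(z,u;\cdot)$ on $\mathbb S$. The finite measure $\lambda Q$ is weakly continuous in $(z,u)\in\mathbb S\times\mathbb U$. The cost $h:\mathbb S\times\mathbb U\to\mathbb R$ is continuous.

**(H3)** There are $\kappa>0$ and a strongly connected directed graph on $\mathbb M$ such that, for every edge $\gamma\to\theta$,
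$$\lambda Q\big((\gamma,x),u;\{(\theta,x)\}\big)\ge\kappa\qquad\text{for all }x\in\mathbb K,\ u\in\mathbb U.$$

Further jumps that do move $X$, such as transcription bursts, are allowed. After changing the unit of time and adding fictitious jumps from $z$ to $z$, we may and do assume that $\lambda\equiv1$.

Following Davis [11], the process is built from jump to jump. Suppose the state at the $n$-th jump time $\tau_n$ is $Z_n=(\gamma,x)$, where $\tau_0=0$. A *policy* $\pi$ selects $\alpha^n\in\mathcal R$ by a Borel stochastic kernel of the past. The state then follows the trajectory $x(\cdot)$ of mode $\gamma$ issued from $x$ with control $\alpha^n$. The couple $(\tau_{n+1}-\tau_n,Z_{n+1})$ has conditional law $e^{-t}dt\,Q((\gamma,x(t)),\alpha^n_t;dz)$. In particular, the holding times are independent standard exponential variables under every policy.

### 2.3. Definitions

#### 2.3.1. Value functions

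Let $h_t$ be the running cost at time $t$. We set
$$
J^\delta=\delta\int_0^\infty e^{-\delta t}h_t\,dt,\qquad J_T=\frac1T\int_0^Th_t\,dt,\qquad J_\infty=\limsup_{T\to\infty}J_T,
$$
$$
v^\delta(z)=\inf_\pi\mathbb E_z^\pi J^\delta,\qquad V_T(z)=\inf_\pi\mathbb E^\pi_zJ_T,\qquad W(z)=\inf_\pi\mathbb E^\pi_zJ_\infty .
$$
We call $W$ the *pathwise value*.

#### 2.3.2. The one-jump operator

For $z=(\gamma,x)$, $\alpha\in\mathcal R$ and a bounded, universally measurable $\phi$ on $\mathbb S$, put
$$
P^\alpha\phi(z)=\int_0^\infty e^{-t}\,Q\phi\big((\gamma,x(t)),\alpha_t\big)\,dt,\qquad \mathcal T\phi=\inf_{\alpha\in\mathcal R}P^\alpha\phi .
$$
For a weighted control $\alpha$ with clock $\tau$ and for $T>0$, define a probability measure on $\mathbb S$ by
$$
\mu_T^{z,\alpha}(\phi)=\int_0^Te^{-\tau(t)}Q\phi\big((\gamma,x(t)),\alpha_t\big)\,dt+e^{-\tau(T)}\phi(\gamma,x(T)).
$$
By a change of time, this is the measure associated with a relaxed control and the horizon $\tau(T)$. For controls of uniformly bounded mass, trajectories depend continuously on $(z,\alpha)$. Hence $P^\alpha(z,\cdot)$ and $\mu_T^{z,\alpha}$ are weakly continuous in $(z,\alpha)$.

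#### 2.3.3. Extremals

Let $H_\gamma(x,p)=\min_{u\in\mathbb U}\langle p,f_\gamma(x,u)\rangle$. A *schedule* is a piecewise constant map $\sigma:[0,T]\to\mathbb M$ with $T>0$.

**Definition 1.** A *lift* along $\sigma$ is a solution, with $\alpha\in\mathcal R$, $x(t)\in\mathbb K$ and $p(t)\ne0$, of
$$
\dot x=f_{\sigma(t)}(x,\alpha_t),\qquad \dot p=-\partial_xf_{\sigma(t)}(x,\alpha_t)^{\top}p .
$$
It is *abnormal* if $\langle p(t),f_{\sigma(t)}(x(t),\alpha_t)\rangle=H_{\sigma(t)}(x(t),p(t))=0$ for a.e. $t$. It is *characteristic* if, in addition, $H_\theta(x(t),p(t))=0$ for all $t$ and all $\theta\in\mathbb M$.

A trajectory of mode $\theta$ is *singular* if it has a lift with $\langle p(t),f_\theta(x(t),u)\rangle=0$ for all $t$ and all $u$.

**Definition 2.** Let $x(\cdot)$ be a trajectory of mode $\theta$ on $[0,T]$, with $T>0$. A point $y$ is a *pursuit point* if there are neighborhoods of $y$ and of $x(T)$ such that every point of the first can be steered to every point of the second, in mode $\theta$ and in time at most $2T$.

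The trajectory is *catchable* if there are $e\in\mathbb R^N$ and $r>0$ such that $x(0)+se'$ is a pursuit point whenever $0<s<r$ and $|e'-e|<r$.

## 3. Assumptions and Main Results

### 3.1. Two conditions on the vector fields

**Condition 3.** There is a schedule along which there is no characteristic lift.

This condition plays the role of Hörmander's. It holds trivially if the Hamiltonians $H_\gamma$ have no common zero with $x\in\mathbb K$ and $p\neq0$.

**Condition 4.** One of the following holds.

(a) For every point of $\mathbb K$ there are a neighborhood $O$ and a mode $\theta$ such that all trajectories of mode $\theta$ issued from $O\cap\mathbb K$ are catchable.

(b) The vector fields $f_\gamma$ do not depend on $u$.

Neither condition involves $\lambda$, $Q$, $h$ or the unit of time. The following lemma is the simplest way to check (a).

**Lemma 5.** *A trajectory in $\mathbb K$ that is not singular is catchable.*

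*Proof.* Let $R(t)$ be the fundamental matrix of the linearized equation, with $R(0)=\mathrm{Id}$. By assumption, the vectors $R(t)^{-1}f_\theta(x(t),u)$ span $\mathbb R^N$. So there are intervals $I_i\subset[0,T]$ and points $u_i\in\mathbb U$ such that the vectors
$$b_i=\int_{I_i}R(t)^{-1}f_\theta(x(t),u_i)\,dt,\qquad 1\le i\le N,$$
form a basis.

Let $\Psi(s,\zeta)$ be the value at time $0$ of the solution with control $\alpha+\sum_is_i1_{I_i}\delta_{u_i}$ and final value $\zeta$. This map is $C^1$ near $(0,x(T))$, and at that point $\partial_{s_i}\Psi=-b_i$. Hence $\Psi(s,\zeta)=y$ has a local $C^1$ solution $s(y,\zeta)$.

Take $e=-\sum_ib_i$. For $y=x(0)+\varepsilon e'$ with $\varepsilon>0$ small and $e'$ close to $e$, the entries of $s(y,x(T))$ are positive with sum less than $1$. The same is true for nearby couples $(y,\zeta)$. The control is then a weighted control of mass at most $2$, so $y$ is a pursuit point. ∎

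### 3.2. First main result (existence of the limit value)

**Theorem 6.** *Assume (H1)–(H3) and Conditions 3 and 4. Then $W$ is continuous on $\mathbb S$ and*
$$\lim_{\delta\to0}\|v^\delta-W\|=\lim_{T\to\infty}\|V_T-W\|=0 .$$
*For every $z\in\mathbb S$ and $\varepsilon>0$, a single policy is $\varepsilon$-optimal from $z$ for all large horizons and all small discounts. Moreover, $W(z)=\inf_\pi\limsup_{T\to\infty}\mathbb E_z^\pi J_T$.*

The last quantity is the long-run criterion considered in [9].

### 3.3. The control-affine framework

Let $k\ge0$, and let $\mathsf P\subset\mathbb R^k$ be a convex polytope with nonempty interior (a point if $k=0$). Let $\varphi:\mathbb U\to\mathbb R^k$ be continuous, with $\operatorname{co}\varphi(\mathbb U)=\mathsf P$. We consider
$$
f_\gamma(x,u)=f^0_\gamma(x)+\sum_{i=1}^k\varphi_i(u)f_\gamma^i(x).\tag{1}
$$
This covers inputs that range over a box. Taking for $\mathsf P$ a simplex, it also covers arbitrary systems with a finite control set. The dependence of $\lambda$, $Q$ and $h$ on $u$ is not restricted beyond (H2) and (H3).

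### 3.4. Second main result (genericity)

**Theorem 7.** *Fix $N\ge1$, $k\ge0$, the polytope $\mathsf P$, and $\mathbb M$ with $|\mathbb M|\ge2$. There is a set $\mathcal O$ of tuples $(f^i_\gamma)$ of smooth vector fields on $\mathbb R^N$, open and dense in the Whitney $C^\infty$ topology, with the following property. For every tuple in $\mathcal O$, the system (1) satisfies Conditions 3 and 4 on every compact invariant set $\mathbb K$.*

*Consequently, the conclusions of Theorem 6 hold for these systems, for all $\lambda$, $Q$, $h$ satisfying (H2) and (H3).*

**Remark 8.** The switching may be arbitrarily slow, and the modes may be arbitrarily close to each other. The proof also shows that, for any given tuple, Lebesgue-almost every perturbation by polynomial fields of degree at most $3N$ lies in $\mathcal O$. We obtain no rate of convergence.

## 4. Examples of Application

### 4.1. Cascades with feedback

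Suppose that the mode acts on the production of a first species, each species drives the next one, and downstream species feed back in an arbitrary way.

**Proposition 9.** *Let $f_\gamma(x,u)=g(x,u)+b_\gamma(x,u)e_1$ satisfy (H1), with $g$ and $b_\gamma$ of class $C^1$ in $x$. Assume the following on $\mathbb K\times\mathbb U$.*

1. *$\partial g_i/\partial x_j=0$ for $j<i-1$, and $\partial g_i/\partial x_{i-1}$ has a constant strict sign for each $2\le i\le N$.*
2. *$b_\gamma>b_\theta$ for some couple of modes.*
3. *Either the vector fields do not depend on $u$, or there are a mode $\gamma'$ and controls $u,u'$ such that $f_{\gamma'}(x,u)-f_{\gamma'}(x,u')$ is a nonzero multiple of $e_1$ at every $x\in\mathbb K$.*

*Then Conditions 3 and 4 hold.*

*Proof.* By 1, the equation for $\dot p_j$ involves only $p_1,\dots,p_{j+1}$, and the coefficient of $p_{j+1}$ does not vanish. So if $p_1\equiv0$ on an interval, then $p\equiv0$. Thus no lift has $p_1\equiv0$.

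By 2, $H_\gamma(x,p)-H_\theta(x,p)$ has the sign of $p_1$. A characteristic lift would therefore have $p_1\equiv0$, which proves Condition 3. In the second case of 3, a singular trajectory of mode $\gamma'$ would also have $p_1\equiv0$, and Lemma 5 applies. ∎

### 4.2. Phage λ with autoregulation

Let $x_1$ and $x_2$ be the concentrations of the repressor and of its dimer. We use the reactions of [17], in a hybrid description in the sense of [10]:
$$
\dot x_1=\beta_\gamma(x_2)-ux_1-2k_1x_1^2+2k_{-1}x_2,\qquad \dot x_2=k_1x_1^2-k_{-1}x_2 .
$$
The control $u\in[u_-,u_+]$, with $0<u_-<u_+$, is the degradation speed. The production terms $\beta_\gamma$ are $C^1$ and bounded between positive constants, and $\beta_\gamma>\beta_\theta$ for some couple of modes.

If the mode records the occupation of the operator sites, the $\beta_\gamma$ are constants and the binding rates are proportional to $x_2$. If it records a slower state of the host, the $\beta_\gamma$ are nonlinear, for instance of Hill type.

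For $0<c<C$, the rectangle
$$[c,C]\times[k_1c^2/k_{-1},\,k_1C^2/k_{-1}]$$
is invariant as soon as $u_+c\le\beta_\gamma\le u_-C$ on it for all $\gamma$. This holds for $c$ small and $C$ large. Take such a rectangle as $\mathbb K$. Mass-action binding rates are bounded below on $\mathbb K$, and Proposition 9 applies. So Theorem 6 holds for all positive values of the parameters and any jumps satisfying (H2) and (H3).

For sigmoidal $\beta_\gamma$, the set $\mathbb K$ may contain two disjoint invariant rectangles. If the jumps only change the mode, $W$ is then nonconstant for suitable costs.

### 4.3. One mode is not enough

Let $\mathbb K=[-2,2]^N$. Consider any system whose vector fields are within $1/10$ of $(x_1-x_1^3,-x_2,\dots,-x_N)$ on $\mathbb K$. Let $h=h(x_1)$ equal $0$ for $x_1\le1/4$ and $1$ for $x_1\ge1/2$. Note that $\dot x_1>1/10$ whenever $1/4\le x_1\le1/2$.

Suppose first that there is a single mode and no jump. If some trajectory from $x$ stays in $\{x_1\le1/4\}$ forever, then $V_T(x)=0$. Otherwise, by compactness, all trajectories leave that set within a bounded time, and $V_T(x)\to1$. Both cases occur. Since $\mathbb K$ is connected and $V_T$ is continuous, the convergence is not uniform. Using two identical uncontrolled modes, we see that Condition 3 cannot be removed from Theorem 6.

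Now take two modes, a tuple in $\mathcal O$, and jumps that only change the mode. Then $W$ is continuous, and it still takes the values $0$ and $1$. Thus Theorem 7 covers open sets of systems with a nonconstant limit value.

## 5. Proof of the First Main Result (Theorem 6)

The core of the proof is the following compactness property. It is established in Steps 1 to 4, and Step 5 deduces the theorem.

**Proposition 10.** *Assume (H1)–(H3) and Conditions 3 and 4. Let $(\phi_n)$ be uniformly bounded, universally measurable functions on $\mathbb S$ with $\|\phi_n-\mathcal T\phi_n\|\to0$. Then a subsequence converges uniformly to a continuous function.*

### 5.1. Step 1: The set of maximal gap

Since $\mathcal T$ commutes with increasing affine maps, we may assume $0\le\phi_n\le1$. Put $\varepsilon_n=2\|\phi_n-\mathcal T\phi_n\|+1/n$. Splitting the integral that defines $P^\alpha$ at an intermediate time gives two inequalities. First,
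$$
\phi_n(z)\le\mu_T^{z,\alpha}(\phi_n)+\varepsilon_n\quad\text{for all }T\text{ and all weighted controls }\alpha.\tag{2}
$$
Second, if $\alpha\in\mathcal R$ is $1/n$-optimal in $\mathcal T\phi_n(z)$, then
$$
\phi_n(z)\ge\mu_T^{z,\alpha}(\phi_n)-\varepsilon_n\quad\text{for all }T.\tag{3}
$$

Pass to a subsequence along which $\sup_O\phi_n$ and $\inf_O\phi_n$ converge for every $O$ in a countable base of $\mathbb S$. With $O$ ranging over this base, set
$$
\overline\phi(z)=\inf_{O\ni z}\lim_n\sup_O\phi_n,\qquad \underline\phi(z)=\sup_{O\ni z}\lim_n\inf_O\phi_n .
$$
These functions are upper and lower semicontinuous, respectively. If $z_n\to z$, all limit points of $\phi_n(z_n)$ lie in $[\underline\phi(z),\overline\phi(z)]$.

Call $z_n\to z$ a *high* sequence if $\phi_n(z_n)\to\overline\phi(z)$, and a *low* sequence if $\phi_n(z_n)\to\underline\phi(z)$. By a diagonal argument, both kinds exist at every point.

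It suffices to prove that $d:=\max(\overline\phi-\underline\phi)$ is zero. We assume $d>0$ and consider the nonempty compact set
$$\mathbb G=\{z\in\mathbb S:\ \overline\phi(z)-\underline\phi(z)=d\}.$$

**Lemma 11.** *Let $\psi_j$ be uniformly bounded and universally measurable, and let $\psi$ be bounded and upper semicontinuous. Assume that $\limsup_j\psi_j(z_j)\le\psi(z)$ whenever $z_j\to z$.*

*(i) If finite measures $\mu_j$ converge weakly to $\mu$, then $\limsup_j\mu_j(\psi_j)\le\mu(\psi)$.*

*(ii) Let $z_j\to z=(\gamma,x)$. Let $\alpha^j\to\alpha$ be weighted controls with masses in $[1/2,2]$, and let $x_j(\cdot)$, $x(\cdot)$ be the corresponding solutions. Suppose that*
$$\liminf_j\mu_T^{z_j,\alpha^j}(\psi_j)\ge\mu_T^{z,\alpha}(\psi).$$
*Then $\psi_j(\theta,x_j(\cdot))\to\psi(\theta,x(\cdot))$ in $L^1(0,T)$ for every edge $\gamma\to\theta$.*

*Proof.* If $\chi>\psi$ is continuous, then $\psi_j\le\chi$ for large $j$, by compactness. This gives (i).

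For (ii), assumption (H3) shows that $\mu_T^{z_j,\alpha^j}$ dominates
$$\nu_j=\frac\kappa2e^{-2T}\int_0^T\delta_{(\theta,x_j(t))}\,dt.$$
Applying (i) to the differences $\mu_T^{z_j,\alpha^j}-\nu_j$, we obtain
$$\liminf_j\int_0^T\psi_j(\theta,x_j(t))\,dt\ge\int_0^T\psi(\theta,x(t))\,dt.$$
Since $\limsup_j\psi_j(\theta,x_j(t))\le\psi(\theta,x(t))$ for every $t$, convergence in $L^1$ follows. ∎

We use (2) along a high sequence, together with Lemma 11(i), and obtain
$$
\overline\phi(z)\le\mu_T^{z,\alpha}(\overline\phi)\quad\text{for all }z,\ T\text{ and all weighted controls }\alpha.\tag{4}
$$
Next, take a low sequence at $z$ and controls as in (3). By Lemma 11(i) applied to $-\phi_n$, any limit point $\alpha\in\mathcal R$ of these controls satisfies
$$
\underline\phi(z)\ge\mu_T^{z,\alpha}(\underline\phi)\quad\text{for all }T.\tag{5}
$$
A relaxed control satisfying (5) is called *calibrated* at $z$.

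Let $z=(\gamma,x)\in\mathbb G$ and let $\alpha$ be calibrated at $z$. Subtracting (5) from (4) gives $d\le\mu_T^{z,\alpha}(\overline\phi-\underline\phi)\le d$. Therefore **both (4) and (5) are equalities**, and $\mu_T^{z,\alpha}$ is carried by $\mathbb G$. Since $\mathbb G$ is closed, (H3) gives
$$
(\theta,x(t))\in\mathbb G\quad\text{for all }t\ge0\text{ and all edges }\gamma\to\theta.\tag{6}
$$
Taking $t=0$ and using the connectivity of the graph, we see that $\mathbb G$ contains points of every mode.

### 5.2. Step 2: A walk without abnormal lifts

**Lemma 12.** *There are a walk $\gamma_0\to\dots\to\gamma_L$ in the graph and nonempty bounded open intervals $I_0,\dots,I_{L-1}\subset(0,\infty)$ with the following property. No schedule that spends successively a time $t_i\in I_i$ in mode $\gamma_i$, for $0\le i<L$, has an abnormal lift.*

*Proof.* Let $\sigma:[0,T]\to\mathbb M$ be given by Condition 3. We insert into $\sigma$ many very short tours of the graph. For each $n$, this gives a walk and intervals such that every associated schedule

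- lasts at least $T$,
- differs from $\sigma$ on a subset of $[0,T]$ of measure at most $1/n$,
- uses every mode in every subinterval of $[0,T]$ of length $1/n$.

If the lemma were false, then for each $n$ one of these schedules would have an abnormal lift $(x_n,p_n,\alpha^n)$, with $|p_n(0)|=1$. Along a subsequence, these lifts converge on $[0,T]$ to a lift $(x,p,\alpha)$ along $\sigma$, uniformly in $(x,p)$ and weakly in $\alpha$.

The identities $\int_0^t\langle p_n,\dot x_n\rangle\,ds=0$ pass to the limit. For each $\theta$, the function $H_\theta(x_n,p_n)$ vanishes somewhere in every interval of length $1/n$, so $H_\theta(x,p)\equiv0$. The limit is thus a characteristic lift, contrary to Condition 3. ∎

### 5.3. Step 3: The case of Condition 4(a)

For $z=(\gamma,x)\in\mathbb G$, let $\mathcal B(z)$ be the set of $e\in\mathbb R^N$ for which there are $s_j\downarrow0$ and $y_j\in\mathbb K$ with
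$$
\frac{y_j-x}{s_j}\to e,\qquad \overline\phi(\gamma,y_j)\to\overline\phi(z).
$$
This set is closed and contains $0$.

A *variation* of $\alpha$ is a map $\omega_t=\beta_t-c\,\alpha_t$, where $\beta$ is a weighted control and $c\ge0$. The term $-c\,\alpha_t$ slows the trajectory down. Variations form a convex cone. With each variation we associate the equation
$$
\dot\xi=\partial_xf_\gamma(x(t),\alpha_t)\,\xi+f_\gamma(x(t),\omega_t).\tag{7}
$$

**Lemma 13.** *Let $z=(\gamma,x)\in\mathbb G$, let $\alpha$ be calibrated at $z$, and let $\gamma\to\theta$ be an edge. Then, for a.e. $t>0$, we have $\xi(t)\in\mathcal B(\theta,x(t))$ for all variations $\omega$ and all solutions $\xi$ of (7) with $\xi(0)\in\mathcal B(z)$.*

*Proof.* Fix $T$ and one such solution $\xi$. Let $s_j,y_j$ be associated with $e=\xi(0)$. For large $j$, $\alpha^j=\alpha+s_j\omega$ is a weighted control with mass in $[1/2,2]$. Let $x_j(\cdot)$ be the solution issued from $y_j$ with this control. It stays in $\mathbb K$, and $(x_j-x)/s_j\to\xi$ uniformly on $[0,T]$.

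By (4), and because (4) is an equality at $(z,\alpha)$,
$$
\liminf_j\mu_T^{(\gamma,y_j),\alpha^j}(\overline\phi)\ge\lim_j\overline\phi(\gamma,y_j)=\overline\phi(z)=\mu_T^{z,\alpha}(\overline\phi).
$$
We apply Lemma 11(ii) with $\psi_j=\psi=\overline\phi$. Along a subsequence, $\overline\phi(\theta,x_j(t))\to\overline\phi(\theta,x(t))$ for a.e. $t\le T$. Hence $\xi(t)\in\mathcal B(\theta,x(t))$ for a.e. $t\le T$.

The solutions under consideration form a subset of the separable space $C([0,T];\mathbb R^N)$, and the sets $\mathcal B$ are closed. So the exceptional null set can be chosen independently of $\xi$. ∎

**Lemma 14.** *Under Condition 4(a), $\mathcal B(z)\neq\mathbb R^N$ for every $z\in\mathbb G$.*

*Proof.* Suppose that $\mathcal B(\gamma,x)=\mathbb R^N$. Let $O$ and $\theta$ be given by Condition 4(a) at $x$. We apply Lemma 13 with $\omega=0$ along a walk from $\gamma$ to $\theta$, using very short durations. The linearized flows are invertible, so we reach a point $z'=(\theta,x')\in\mathbb G$ with $x'\in O$ and $\mathcal B(z')=\mathbb R^N$.

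Let $x(\cdot)$ be the trajectory of a control calibrated at $z'$, and fix $0<T<d/3$. By (5),
$$\underline\phi(\theta,x(T))\le\underline\phi(z')+T.$$
Let $y\in\mathbb K$ be a pursuit point of $x|_{[0,T]}$. Choose a high sequence $(\theta,y_n)\to(\theta,y)$ and a low sequence $(\theta,\zeta_n)\to(\theta,x(T))$. For large $n$, $y_n$ can be steered to $\zeta_n$ in time at most $2T$. By (2),
$$\phi_n(\theta,y_n)\le\phi_n(\theta,\zeta_n)+2T+\varepsilon_n.$$
In the limit,
$$
\overline\phi(\theta,y)\le\underline\phi(z')+3T=\overline\phi(z')-(d-3T).
$$
This bound holds at every pursuit point in $\mathbb K$. Hence the vector $e$ of Definition 2 does not belong to $\mathcal B(z')$, a contradiction. ∎

We now start from a point of $\mathbb G$ in mode $\gamma_0$ and follow the walk of Lemma 12. In mode $\gamma_i$ we use a control calibrated at the current point. We switch to $\gamma_{i+1}$ after a time $t_i\in I_i$ chosen outside the null set of Lemma 13.

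This produces a schedule $\sigma$ on some interval $[0,T]$, a control $\alpha$, a trajectory $x(\cdot)$ and an endpoint $z_L=(\gamma_L,x(T))\in\mathbb G$. By induction, $\mathcal B(z_L)$ contains the convex cone of all values $\xi(T)$, where $\xi$ solves (7) along $\sigma$ with $\xi(0)=0$.

By Lemma 14, this convex cone is not $\mathbb R^N$. So there is $p_T\ne0$ with $\langle p_T,\xi(T)\rangle\ge0$ for all such $\xi$. Let $p(\cdot)$ solve the adjoint equation with $p(T)=p_T$. Then
$$
\int_0^T\langle p(t),f_{\sigma(t)}(x(t),\omega_t)\rangle\,dt\ge0\quad\text{for every variation }\omega .
$$
The variations $\omega=1_I\delta_u$, with $I$ an interval, give $H_{\sigma(t)}(x(t),p(t))\ge0$ a.e. The variation $\omega=-\alpha$ gives $\int_0^T\langle p,f_\sigma(x,\alpha)\rangle\,dt\le0$. Together these say that the lift is abnormal, which contradicts Lemma 12.

### 5.4. Step 4: The case of Condition 4(b)

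Let $\Phi^\gamma$ be the flow of $f_\gamma$. For the walk of Lemma 12, put
$$
\Psi(t,x)=\Phi^{\gamma_{L-1}}_{t_{L-1}}\circ\dots\circ\Phi^{\gamma_0}_{t_0}(x).
$$
Fix $(\gamma_0,x)\in\mathbb G$. By (6), $(\gamma_L,\Psi(t,x))\in\mathbb G$ for all $t\in\mathbb R_+^L$.

We claim that, if $(\gamma_0,y_n)\to(\gamma_0,x)$ is high along some subsequence, then along that subsequence
$$
\phi_n(\gamma_L,\Psi(\cdot,y_n))\to\overline\phi(\gamma_L,\Psi(\cdot,x))\quad\text{in }L^1_{\rm loc}(\mathbb R_+^L).\tag{8}
$$
We also claim the same for low sequences, with $\underline\phi$ in place of $\overline\phi$.

Consider first a walk of length one. For a high sequence, use a calibrated control, inequality (2), the equality in (4), and Lemma 11(ii) with $\psi_n=\phi_n$. For a low sequence, take controls as in (3). Every subsequence of these controls has a further subsequence converging to a calibrated control, for which (5) is an equality. Lemma 11(ii) then applies with $\psi_n=-\phi_n$ and $\psi=-\underline\phi$.

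For a longer walk, the case of length one shows that every subsequence has a further subsequence along which $(\gamma_1,\Phi^{\gamma_0}_{t_0}(y_n))$ is high (respectively low) for a.e. $t_0$. The claim follows by induction and dominated convergence.

A nonzero covector orthogonal to all the vectors $\partial_{t_i}\Psi(t,x)$ would give an abnormal lift. By Lemma 12, $\Psi(\cdot,x)$ is therefore a submersion on $\prod_iI_i$. Let $\chi$ be a continuous probability density with small support in this set. By the change of variables formula, the image of $\chi(t)\,dt$ under $\Psi(\cdot,y)$ is continuous at $y=x$ in total variation.

Take a high sequence $(\gamma_0,y_n)$ and a low sequence $(\gamma_0,y_n')$, both converging to $(\gamma_0,x)$. Then
$$
\int\chi(t)\big[\phi_n(\gamma_L,\Psi(t,y_n))-\phi_n(\gamma_L,\Psi(t,y'_n))\big]\,dt\longrightarrow0 .
$$
By (8) and its counterpart for low sequences, the same integral tends to $d>0$. This contradiction completes the proof of Proposition 10. ∎

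### 5.5. Step 5: Proof of Theorem 6

*Continuity of $W$.* For a bounded Borel function $J$ of the whole history, put $v_J(z)=\inf_\pi\mathbb E^\pi_zJ$. We use two classical facts on Borel decision models (see [22, 13, 14]). The function $v_J$ is universally measurable. For every probability $\nu$ on $\mathbb S$ and every $\varepsilon>0$, some policy is $\varepsilon$-optimal from $\nu$-almost every state.

Let $\vartheta$ be the shift that deletes the history before the first jump. Conditioning on that jump, the two facts give $v_{J\circ\vartheta}=\mathcal Tv_J$. We have
$$
J_\infty\circ\vartheta=J_\infty,\qquad |J^\delta\circ\vartheta-J^\delta|\le2\|h\|\delta\tau_1,\qquad |J_T\circ\vartheta-J_T|\le2\|h\|\tau_1/T .
$$
Since $\mathbb E\tau_1=1$, it follows that
$$
W=\mathcal TW,\qquad \|v^\delta-\mathcal Tv^\delta\|\le2\|h\|\delta,\qquad \|V_T-\mathcal TV_T\|\le2\|h\|/T.\tag{9}
$$
Proposition 10, applied to the constant sequence $\phi_n=W$, shows that $W$ is continuous.

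*Lower bound.* We prove that $\liminf_TV_T(z)\ge W(z)$. Take $T_j\to\infty$ and arbitrary policies $\pi_j$, and put $n_j=\lfloor T_j\rfloor$. Let $m_j$ be the average of the laws of $(Z_i,\alpha^i)$, $0\le i<n_j$, under $\pi_j$ starting from $z$. The function
$$c((\gamma,x),\alpha)=\int_0^\infty e^{-t}h((\gamma,x(t)),\alpha_t)\,dt$$
is continuous on $\mathbb S\times\mathcal R$. Since $\mathbb E|\tau_{n_j}-T_j|\le\sqrt{n_j}+1$, we have
$$
m_j(c)=\frac1{n_j}\,\mathbb E^{\pi_j}_z\int_0^{\tau_{n_j}}h_t\,dt=\mathbb E_z^{\pi_j}J_{T_j}+o(1).
$$
Let $m$ be any weak limit point of $(m_j)$, and let $\nu$ be its marginal on $\mathbb S$. Weak continuity of the kernel gives $\nu=\int P^\alpha(z',\cdot)\,m(dz',d\alpha)$. By (9), $W\le P^\alpha W$ for all $\alpha$, so $\mathbb E_z^{\pi_j}W(Z_i)\ge W(z)$ for all $i$. Since $W$ is continuous, we get $W(z)\le\nu(W)$.

Disintegrate $m(dz',d\alpha)=\nu(dz')\,\pi(d\alpha\,|\,z')$. Under the stationary policy $\pi$ and the initial law $\nu$, the sequence $(Z_i,\alpha^i,\tau_{i+1}-\tau_i)$ is stationary. By Birkhoff's theorem and $\tau_n/n\to1$, the averages $J_T$ converge almost surely, and $\mathbb E_\nu^\pi J_\infty=m(c)$. Therefore
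$$W(z)\le\nu(W)\le m(c),$$
which proves the lower bound.

*Conclusion.* If $\mathbb E_z^\pi J_\infty\le W(z)+\varepsilon$, Fatou's lemma gives $\limsup_T\mathbb E^\pi_zJ_T\le W(z)+\varepsilon$. Hence $V_T(z)\to W(z)$, and $\pi$ is $2\varepsilon$-optimal for all large $T$. This also gives the last formula of the theorem.

The identity $J^\delta=\delta^2\int_0^\infty te^{-\delta t}J_t\,dt$ transfers both bounds to the discounted problem. So $v^\delta(z)\to W(z)$, and $\pi$ is $2\varepsilon$-optimal for all small $\delta$.

Finally, by (9) and Proposition 10, every sequence $v^{\delta_n}$ with $\delta_n\to0$, and every sequence $V_{T_n}$ with $T_n\to\infty$, has a uniformly convergent subsequence. Its limit can only be $W$. ∎

## 6. Proof of the Second Main Result (Theorem 7)

We define $\mathcal O$ by conditions on jets in Step 1. We then verify Condition 3 in Step 2 and Condition 4 in Step 3.

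Let $\mathcal C=\{s(1,w):s\ge0,\ w\in\mathsf P\}\subset\mathbb R^{k+1}$, and put $X_\gamma[a]=\sum_{i=0}^ka_if^i_\gamma$. The trajectories of (1) are the solutions of $\dot x=X_\gamma[a(t)](x)$ with $a(t)=(1,w(t))$ and $w(t)\in\mathsf P$. A bounded control $a(t)\in\mathcal C$ gives such a trajectory run with the clock $\int a_0\,dt$.

### 6.1. Step 1: The set $\mathcal O$

Let $X_1,X_2,\dots$ be smooth vector fields, and let $x(\cdot)$ and $p^l(\cdot)$ be Lipschitz curves. Suppose that, on a set $A$ of positive measure and for some measurable functions $a_i$,
$$
\dot x=\sum_{i=1}^ma_i(t)X_i(x),\qquad \dot p^l=-\sum_{i=1}^ma_i(t)DX_i(x)^\top p^l .\tag{10}
$$

**Lemma 15.** *For each $m\geq1$ there are closed semialgebraic sets $\Sigma_1,\Sigma_2$ of $3N$-jets, of codimension greater than $N$, and a closed semialgebraic set $\Sigma_3$ of $1$-jets, of codimension at least $N$, with the following properties.*

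1. *Suppose that on $A$ we have $\dot x\ne0$, and $p^1\neq0$ is orthogonal to $X_1,\dots,X_{m+1}$. Then the jet of $(X_1,\dots,X_{m+1})$ at some point $x(t)$ lies in $\Sigma_1$.*
2. *Suppose that $m\ge2$, that on $A$ we have $\dot x\ne0$, and that $p^1,p^2$ are independent and orthogonal to $X_1,\dots,X_m$ on $A$. Then the jet of $(X_1,\dots,X_m)$ at some point $x(t)$ lies in $\Sigma_2$.*
3. *Suppose that $x(\cdot)$ is constant, that on $A$ we have $(a_i)\neq0$, and that $p^1\ne0$ is orthogonal to $X_1,\dots,X_m$ on $A$. Then the jet of $(X_1,\dots,X_m)$ at $x$ lies in $\Sigma_3$.*

The proof is in the Appendix.

For a mode $\gamma$ and a face $F$ of $\mathsf P$, possibly $\mathsf P$ itself, fix a basis $a^1,\dots,a^m$ of $\operatorname{span}(\{1\}\times F)$. We call $X_j=X_\gamma[a^j]$ the *fields of* $(\gamma,F)$. An *outside field* for $(\gamma,F)$ is a field $X_{m+1}=X_\theta[(1,w)]$, where $w$ is a vertex of $\mathsf P$ and either $\theta\ne\gamma$ or $w\notin F$. The linear map from jets of the tuple $(f^i_\gamma)$ to jets of $(X_1,\dots,X_{m+1})$ is onto.

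We say that $\gamma$ is *degenerate at $x$* if, for some face $F$, the jet at $x$ of the fields of $(\gamma,F)$ lies in $\Sigma_3$. This is a closed condition on $x$.

Let $\mathcal O$ be the set of tuples for which the following hold at every point of $\mathbb R^N$.

**(O1)** For every $(\gamma,F)$ and every outside field, the jet of $(X_1,\dots,X_{m+1})$ is not in $\Sigma_1$.

**(O2)** If $k\ge1$, the jet of the fields of $(\gamma,\mathsf P)$ is not in $\Sigma_2$, for any $\gamma$.

**(O3)** At most one mode is degenerate.

Different modes involve independent fields, so the failure of (O3) has codimension at least $2N$. Thus $\mathcal O$ consists of the tuples whose $3N$-jet avoids a closed semialgebraic set $\Sigma$ of codimension greater than $N$. By Thom's transversality theorem [15, 18], applied to the strata of $\Sigma$, the set $\mathcal O$ is dense. It is open because $\Sigma$ is closed.

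For a given tuple, the bad polynomial perturbations of degree at most $3N$ form the image of $\mathbb R^N\times\Sigma$ under a smooth map into a space of larger dimension. They therefore form a null set, as stated in Remark 8.

From now on, the tuple belongs to $\mathcal O$.

### 6.2. Step 2: Condition 3

Choose two modes $\gamma\ne\theta$. Consider the schedule equal to $\gamma$ on $[0,1]$ and to $\theta$ on $(1,2]$, and suppose that it has a characteristic lift.

For $t\le1$, let $F(t)$ be the face whose relative interior contains $w(t)$. For a.e. $t$, the affine function $w\mapsto\langle p(t),X_\gamma[(1,w)](x(t))\rangle$ is nonnegative on $\mathsf P$ and vanishes at $w(t)$. It therefore vanishes on $F(t)$, so $p(t)$ is orthogonal to the fields of $(\gamma,F(t))$. Since $H_\theta(x(t),p(t))=0$, the covector $p(t)$ is also orthogonal to an outside field.

There are finitely many faces and outside fields. By Lemma 15(1) and (O1), we get $\dot x=0$ a.e. on $[0,1]$. The same argument applies on $[1,2]$, so $x(\cdot)$ is constant. By Lemma 15(3), both $\gamma$ and $\theta$ are degenerate at $x$. This contradicts (O3).

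### 6.3. Step 3: Condition 4

If $k=0$, Condition 4(b) holds. Let $k\ge1$. By (O3), every point has a neighborhood $O$ on which some mode $\theta$ is nowhere degenerate. We show that every trajectory $x(\cdot)$ of mode $\theta$ on $[0,T]$, issued from $O\cap\mathbb K$, is catchable. We drop the index $\theta$.

By Lemma 5, we may assume that the trajectory is singular, with covector $p(\cdot)$ and control $a=(1,w)$. By Lemma 15(3), it is not constant.

*A set of interior controls.* By Lemma 15(1) and (O1), $w(t)$ is interior to $\mathsf P$ for a.e. $t$ with $\dot x(t)\ne0$. Indeed, if $w(t)$ lies in a proper face, any vertex off that face gives an outside field orthogonal to $p(t)$.

So there is a compact set $A\subset[0,T]$ of positive measure on which $\dot x\neq0$ and $a$ stays at a positive distance from $\partial\mathcal C$. After shrinking $A$, we can also find $t_0\in(0,T)\setminus A$ and a vertex $\bar w$ with $X[(1,\bar w)](x(t_0))\ne0$.

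*Reduction to one coordinate.* For $b\in L^1(0,T;\mathbb R^{k+1})$, let $\Psi(b,\zeta)$ be the value at time $0$ of the solution of
$$\dot y=X[a+b](y),\qquad y(T)=\zeta.$$
This map is $C^1$ near $(0,x(T))$. A covector annihilates the range of $\partial_b\Psi(b,\zeta)$ exactly when the adjoint solution that starts from it is orthogonal to all the fields $f^i$ along $y(\cdot)$.

Hence the range of $\partial_b\Psi(0,x(T))$ is contained in the hyperplane $\Pi=p(0)^\perp$. By Lemma 15(2) and (O2), the images of bounded functions supported in $A$ already span $\Pi$. Choose such functions $b_1,\dots,b_{N-1}$ whose images form a basis of $\Pi$.

Use affine coordinates $y=(y',y_N)$ centered at $x(0)$, in which $\Pi=\{y_N=0\}$. The implicit function theorem gives $C^1$ functions $c_i(y',b,\zeta)$ and $\psi(y',b,\zeta)$, vanishing at $(0,0,x(T))$, such that
$$
\Psi\Big(b+\sum_ic_ib_i,\ \zeta\Big)=\big(y',\psi(y',b,\zeta)\big),\qquad \psi(y',0,x(T))=o(|y'|).\tag{11}
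$$

Let $\mathcal W$ be the set of bounded $b$ with $b\in\mathcal C$ a.e. on $A$ and $a+b\in\mathcal C$ a.e. off $A$. This set is convex and contains $0$. It is stable under the addition of bounded $\mathcal C$-valued functions.

If $b\in\mathcal W$ is small in $L^1$ and $(y',\zeta)$ is close to $(0,x(T))$, then the control $a+b+\sum_ic_ib_i$ takes its values in $\mathcal C$, and its clock at time $T$ is at most $2T$. So the point (11) can be steered to $\zeta$ in time at most $2T$.

*The last coordinate can be moved.* We claim that there are $b\in\mathcal W$, arbitrarily small in $L^1$, with $\psi(0,b,x(T))\ne0$.

Suppose not. For small $\varepsilon>0$, the function
$$b^*=\big((1,\bar w)-a\big)1_{[t_0,t_0+\varepsilon]}$$
belongs to $\mathcal W$ and is small in $L^1$. For any bounded $\mathcal C$-valued $b'$ and all small $s\geq0$, we then have $\psi(0,b^*+sb',x(T))=0$.

We differentiate (11) at $s=0^+$. At the control $a^*=a+b^*+\sum_ic_i(0,b^*,x(T))b_i$, the derivative of $\Psi$ maps $b'$ into the span of the images of $b_1,\dots,b_{N-1}$. The functions $b'$ span a dense subspace of $L^1$, so this derivative is not onto. The solution with control $a^*$ therefore carries a nonzero adjoint solution orthogonal to all the fields $f^i$.

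On $[t_0,t_0+\varepsilon]$, this solution uses only the vertex $\bar w$, and its velocity is nonzero if $\varepsilon$ is small. Any other vertex gives an outside field for the face $\{\bar w\}$. This contradicts Lemma 15(1) and (O1), and the claim is proved.

*Conclusion.* Fix such a small $b$. Reversing the last coordinate if necessary, we may assume $\psi(0,b,x(T))>0$. For all small $y$ with $y_N>|y'|$, (11) gives
$$
\psi(y',0,x(T))<y_N<\psi(y',b,x(T)).
$$
These strict inequalities persist when $y$ and $\zeta=x(T)$ are slightly perturbed. The intermediate value theorem on the segment $[0,b]\subset\mathcal W$ then gives a control that steers $y$ to $\zeta$ in time at most $2T$. Every such $y$ is thus a pursuit point, and the trajectory is catchable. This proves Condition 4(a) and Theorem 7. ∎

## 7. Appendix

We prove Lemma 15. We use the Tarski–Seidenberg theorem, and the fact that neither projection nor closure increases the dimension of a semialgebraic set [4].

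### 7.1. From measurable to smooth controls

In cases 1 and 2, write $g_j^l=\langle p^l,X_j(x)\rangle$ for the functions that are assumed to vanish on $A$. We first replace the measurable control by a smooth one, at the level of Taylor series. Reductions of this kind go back to Sussmann [23].

Let $\eta=\eta(x,p)$ denote the countable list of the components of the $p^l$ and of all partial derivatives of the $X_j$ at $x$. Let $\mathbb Q[\eta]$ be the polynomial ring in these symbols. Differentiation along
$$\dot x=X_i(x),\qquad \dot p^l=-DX_i(x)^\top p^l$$
defines a derivation $D_i$ of this ring.

For each $P\in\mathbb Q[\eta]$, the function $t\mapsto P(\eta(t))$ is locally Lipschitz, so its derivative vanishes a.e. on its zero set. The ring is countable. We can therefore choose $t_0\in A$ such that, with $\eta_0=\eta(t_0)$ and $\mathfrak I=\{P:P(\eta_0)=0\}$,
$$
\sum_{i=1}^ma_i(t_0)\,(D_iP)(\eta_0)=0\qquad\text{for all }P\in\mathfrak I .
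$$

We read this as a homogeneous linear system in the unknown $a\in\mathbb R^m$. Its coefficients lie in the subring $\mathbb Q[\eta_0]$ of $\mathbb R$, so its real solution space has a basis with entries in that subring. The solution $a(t_0)$ satisfies $\sum_ia_iX_i(x(t_0))\ne0$. Hence so does one of the basis vectors, which we write as $(A_i(\eta_0))_i$ with $A_i\in\mathbb Q[\eta]$.

The derivation $\mathcal D=\sum_iA_iD_i$ maps $\mathfrak I$ into itself. Since $g^l_j\in\mathfrak I$, we get $(\mathcal D^ng^l_j)(\eta_0)=0$ for all $n$.

Now solve (10) with the smooth feedback $a_i=A_i(\eta(x,p))$, starting at time $0$ from $x_0=x(t_0)$ and $p^l(t_0)$. We obtain a smooth control for which $\dot x(0)\ne0$ and all the $g^l_j$ vanish to infinite order at $0$. After relabeling $X_1,\dots,X_m$ and reparametrizing time, we may assume $a_1\equiv1$.

### 7.2. Counting in cases 1 and 2

Let $n=3N$. Consider the Taylor coefficients at $0$, of orders $0,\dots,n$, of the functions $g_j^l$ with $j\ge2$. Their number is $q(n+1)$, where $q=m$ in case 1 and $q=2(m-1)\ge m$ in case 2.

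They are polynomials in the $n$-jets of the fields at $x_0$ and in at most $(m-1)n+2N$ parameters. These parameters are the $p^l(0)$ and the Taylor coefficients of order less than $n$ of $a_2,\dots,a_m$.

Fix the parameters, with the $p^l(0)$ linearly independent. We claim that the map from jets to Taylor coefficients is a submersion wherever $\dot x(0)\neq0$.

Choose an affine function $\ell$ with $\ell(x(t))=t+O(t^2)$. For $0\le r\le n$ and vectors $v_j$, perturb
$$
X_j\ \text{ by }\ \ell^rv_j\quad(j\ge2),\qquad X_1\ \text{ by }\ -\ell^r\sum_{j=2}^ma_j(0)v_j .
$$
The field that drives $x$ is then perturbed by $\ell^r\sum_{j=2}^m(a_j(t)-a_j(0))v_j$. The first variations of $x$ and $p^l$ are therefore $O(t^{r+2})$ and $O(t^{r+1})$, respectively. The first variation of $g_j^l$ is
$$t^r\langle p^l(0),v_j\rangle+O(t^{r+1}).$$
The numbers $\langle p^l(0),v_j\rangle$ can be chosen freely. So the differential is block triangular with surjective diagonal blocks, and the claim follows.

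For fixed parameters, the vanishing of these coefficients thus has codimension $q(n+1)$. After eliminating the parameters, we obtain a semialgebraic set of jets of codimension at least
$$m(n+1)-(m-1)n-2N=N+m>N.$$
We take the union over the finitely many relabelings, and then the closure. This defines $\Sigma_1$ and $\Sigma_2$.

### 7.3. Counting in case 3

Write $p=p^1$. Let $B$ be the $N\times m$ matrix with columns $X_i(x)$, let $\rho$ be its rank, and put $M_a=\sum_ia_iDX_i(x)$. For a.e. $t\in A$ we have $Ba(t)=0$ and $p(t)^\top B=0$. Hence $\rho\le m-1$ and $\rho\le N-1$. Differentiating the second identity gives
$$p(t)^\top M_{a(t)}B=0\quad\text{a.e. on }A.$$
Recall that the matrices of rank $\rho$ have codimension $(N-\rho)(m-\rho)$.

*Suppose that $\rho\le m-2$.* For fixed $B$, $a\neq0$ and $p\neq0$, the equation $p^\top M_aB=0$ imposes $\rho$ independent conditions on the first derivatives. The lines $\mathbb Ra\subset\ker B$ and $\mathbb Rp\subset\ker B^\top$ depend on $m-\rho-1$ and $N-\rho-1$ parameters. The codimension is therefore at least
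$$
(N-\rho)(m-\rho)+\rho-(m-\rho-1)-(N-\rho-1)=(N-\rho-1)(m-\rho-1)+\rho+1\ge N .
$$

*Suppose that $\rho=m-1$.* Then $a(t)$ is a nonzero multiple of a fixed vector $a$. Repeated differentiation on $A$ gives $p(t)^\top M_a^{\,r}B=0$ for all $r$ and a.e. $t\in A$. So the range of $B$ lies in an $M_a$-invariant subspace of some codimension $j\ge1$.

The subspaces of codimension $j$ that contain this range depend on $j(N-\rho-j)$ parameters. The invariance of a given one imposes $j(N-j)$ conditions. The codimension is therefore at least $(N-\rho)+j\rho\ge N$.

We let $\Sigma_3$ be the closure of the union of these finitely many semialgebraic sets. ∎
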